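# SIZE AND FRACTIONALITY OF VERTEX PACKING AND INDEPENDENCE SYSTEM RELAXATIONS

Claude

*Autonomous unpublished manuscript*

The edge relaxation of the vertex packing problem has half-integral extreme points. We show that no formulation of subexponential size retains even a very weak form of this property on all graphs once a further facet is imposed. Fix a graph $H$ and a facet of its vertex packing polytope with at least three nonzero coefficients. For every large $N$ we construct a graph of bounded degree on $N$ vertices with the following property. Every relaxation that satisfies the edge constraints, and the chosen facet on each induced copy of $H$, either has no linear or semidefinite extended formulation of size less than $2^{cN}$, or has an extreme point of denominator at least $2^{cN/\log N}$. Here $c>0$ depends only on $H$ and the facet. Neither exponent can be more than linear in $N$. For each fixed $k\ge3$ we construct $k$-regular independence systems for which the circuit constraints alone force the same alternative.

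## 1. Introduction

Let $G=(V,E)$ be a finite simple graph. A *vertex packing* is a set of pairwise nonadjacent vertices. The edge relaxation and the vertex packing polytope of $G$ are

$$\mathcal L_G=\{x\in[0,1]^V:\ x_u+x_v\le1\text{ for }uv\in E\},\qquad \mathcal B_G=\operatorname{conv}(\mathcal L_G\cap\{0,1\}^V).$$

The extreme points of $\mathcal L_G$ are half-integral [15, Proposition 2.1]. Nemhauser and Trotter showed that Padberg's clique and odd hole facets [17] cut off all the fractional ones, and warned that new fractional extreme points generally take their place [15, Corollary 3.10]. We ask whether the new extreme points can be kept simple if we are also free to add other constraints and variables. For edge matching this is possible at the first step. By a theorem of Cornuéjols and Pulleyblank [5], the fractional matching polytope remains half-integral when all triangle constraints are added.

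A *relaxation* for $G$ is a compact convex set $P$ with $\mathcal B_G\subseteq P\subseteq\mathcal L_G$. The *denominator* of a point $x$ is the least positive integer $q$ for which $qx$ is integral. The *size* of a convex set is the least $r$ for which it is an affine image of an affine section of the cone of real positive semidefinite $r\times r$ matrices. Either number is $\infty$ if there is no such integer. A polytope described by $r$ linear inequalities, with any number of equations and auxiliary variables, has size at most $r$. Logarithms are to base 2 unless indicated.

Fix a facet of some $\mathcal B_H$ with at least three nonzero coefficients, such as the triangle constraint. Our main result, Theorem 5.2, gives graphs of bounded degree on $N$ vertices for which every relaxation satisfying this facet on all induced copies of $H$ has

$$\text{size at least }2^{cN}\qquad\text{or}\qquad\text{an extreme point of denominator at least }2^{cN/\log N}.\tag{1}$$

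No complexity assumption is made, and the relaxation may depend on the graph in any way.

The closest result in spirit is due to Rodríguez-Heck, Stickler, Walter and Weltge [23]. They proved that, under mild conditions on a formulation, only $\mathcal L_G$ and $\mathcal B_G$ have the persistency property. Large denominators are known for particular relaxations, for instance from the universality theorem of Průša and Werner [21], but this does not exclude their removal by further constraints.

For $P=\mathcal B_G$, statement (1) is a lower bound on extension complexity. After the work of [6, 8, 14], Pelleriti and Pokutta [19] obtained the optimal bound $2^{\Omega(N)}$ in this case, and also for constant-factor approximations. Two things prevent us from deriving (1) from their theorem. The parity systems behind it have fractional solutions of bounded denominator. Also, a denominator bound $q$ only lets us subtract about $1/q$ from a slack matrix, while the exponent in [19, Example 1.2] decays polynomially with the amount subtracted.

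Section 2 constructs a sparse linear system all of whose rational solutions have very large denominators. Section 3 shows that sums of squares of small linear degree cannot exclude its bounded integer solutions, except by an exponentially small margin. Section 4 passes to formulations of arbitrary form, for a set partitioning problem. Vertex packing is treated in Section 5 and independence systems in Section 6.

## 2. A sparse system with large denominators

The system is built from two commuting matrices, on the pattern of the lifted product codes of Panteleev and Kalachev [18]. One of them comes from an expander with cyclic symmetry. We obtain it from random Cayley graphs [1], the zig-zag product [22], and the method of Golowich [7] and Cohen, Roth and Ta-Shma [4]. We write $\Gamma(S)$ for the set of neighbours of $S$.

**Proposition 2.1.** *There are constants $\delta,C_0>0$ such that, for every large $\ell$, some bipartite graph with sides $I,J$ has the following properties, where $m=|I|$ and $n=|J|$.*

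(i) *$\ell\log\ell\le n<m\le C_0\ell\log\ell$.*

(ii) *Each vertex of $I$ has degree $128$, and each vertex of $J$ has degree at most $C_0$.*

(iii) *$|\Gamma(S)|\ge96|S|$ for all $S\subseteq I$ with $|S|\le\delta n$.*

(iv) *There is an automorphism $\sigma$ that preserves the sides and has all its orbits of length $\ell$.*

**Proof.** Put $\gamma=2^{-37}$, $\varepsilon=\gamma/2744$ and $\delta=\gamma\varepsilon$.

For large $d$ there is a bipartite graph $K$, with $d$ left vertices of degree 16 and $\lfloor d/16\rfloor$ right vertices, in which any $t\le\gamma d$ left vertices have at least $14t$ neighbours. Indeed, let each left vertex draw 16 distinct neighbours at random. Among the draws of $t$ given vertices, each repeats an earlier one with conditional probability at most $512t/d$. The probability of failure is therefore at most

$$\sum_{1\le t\le\gamma d}(ed/t)^t\,2^{16t}(512t/d)^{2t}\le\sum_{t\ge1}(e/8)^t<1.$$

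Call a random walk *$\varepsilon$-mixing* if its matrix is doubly stochastic and is within $\varepsilon$, in operator norm, of the matrix of a uniformly random jump. By taking powers of constant-degree expanders [11], we find an arbitrarily large constant $d_0$ such that every finite set carries a $d_0$-regular multigraph whose walk is $\varepsilon/3$-mixing. By Hoeffding's inequality and a union bound over the characters of $\mathbf Z_\ell$, there are $s_1,\dots,s_g\in\mathbf Z_\ell$, with $\log\ell\le g=O(\log\ell)$, such that adding a random $s_r$ is also $\varepsilon/3$-mixing.

Define a directed multigraph on $V_0=\mathbf Z_\ell\times\{1,\dots,g\}$. An arc from $(t,r)$ takes an expander step from $r$ to $r'$, adds $s_{r'}$ to $t$, and takes an expander step from $r'$ to $r''$. All in-degrees and out-degrees equal $d_0^2$. Replacing both expander steps by uniform jumps changes the matrix of the walk by at most $2\varepsilon/3$ and makes it $\varepsilon/3$-mixing. Hence the walk on $V_0$ is $\varepsilon$-mixing, and so are its powers.

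Let $I$ be the set of walks with seven arcs, and put $d=d_0^{14}$. Then $m=d|V_0|$. For each position $p\in\{1,\dots,8\}$ and each $v\in V_0$, exactly $d$ walks visit $v$ in position $p$. Make these walks the left side of a copy of $K$ with new right vertices, and let $J$ be the set of all right vertices. Choose the copies compatibly with translation in $\mathbf Z_\ell$, and let $\sigma$ be translation by 1. This gives (i), (ii) and (iv).

Let $|S|\le\delta n$. Call $(p,v)$ *heavy* if more than $\gamma d$ walks of $S$ visit $v$ in position $p$. Each position has at most $t=|S|/(\gamma d)$ heavy vertices. By mixing, the number of walks that are heavy in two given positions is at most

$$d\,(t^2/|V_0|+\varepsilon t)\le2\varepsilon|S|/\gamma.$$

There are 28 pairs of positions, so all but at most $|S|/49$ walks of $S$ have at least seven positions that are not heavy. The expansion of $K$ now gives $|\Gamma(S)|\ge14\cdot7\cdot\frac{48}{49}|S|=96|S|$. ∎

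Let $A$ be the $I\times J$ adjacency matrix of this graph. On both $\mathbf R^I$ and $\mathbf R^J$ define $T$ by $(Tv)_i=4v_i-v_{\sigma i}$. Then $T$ is invertible and $AT=TA$. Put

$$M=4^\ell-1,\qquad \Omega_I=T^{-1}\mathbf Z^I/\mathbf Z^I,\qquad \Omega_J=T^{-1}\mathbf Z^J/\mathbf Z^J.$$

An element of either group is specified by one coordinate in each orbit, and that coordinate is an arbitrary multiple of $1/M$. Thus $\Omega_I\cong\mathbf Z_M^{m/\ell}$ and $\Omega_J\cong\mathbf Z_M^{n/\ell}$. The subgroup $A\Omega_J$ is generated by fewer than $m/\ell$ elements, so the Smith normal form shows that $\Omega_I/A\Omega_J$ has an element of order $M$. Fix a representative $\beta\in\mathbf R^I$ of such an element, and put $b=T\beta\in\mathbf Z^I$. Our system is

$$Au-Tv=b,\qquad u\in\mathbf R^J,\quad v\in\mathbf R^I.\tag{2}$$

**Proposition 2.2.** *If $(u,v)$ solves (2) and $(qu,qv)$ is integral for an integer $q$, then $M$ divides $q$.*

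**Proof.** From (2) we get $AT^{-1}(qu)=qv+q\beta$. Hence the class of $q\beta$ lies in $A\Omega_J$. ∎

The character groups of $\Omega_I$ and $\Omega_J$ are $\Lambda_I=\mathbf Z^I/T^\top\mathbf Z^I$ and $\Lambda_J=\mathbf Z^J/T^\top\mathbf Z^J$, where $\lambda$ acts by $\chi_\lambda(\theta)=\exp(2\pi\sqrt{-1}\,\lambda\cdot\theta)$. They are generated by the unit vectors subject to the relations $4e_i=e_{\sigma i}$, and $A^\top$ maps $\Lambda_I$ to $\Lambda_J$. Let $|\lambda|$ be the least $\ell_1$-norm of a representative of $\lambda$. This function is symmetric and subadditive.

An entry of absolute value at least 3 can be reduced by one of the relations, with a decrease in the $\ell_1$-norm. Thus shortest representatives have entries in $\{-2,\dots,2\}$. For the same reason, a class represented on a single orbit has norm at most $2\ell$.

**Proposition 2.3.** *If $\mu\in\Lambda_I$ and $|\mu|\le\delta n$, then $|\mu|\le|A^\top\mu|$.*

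**Proof.** Identify $\mu$ with a shortest representative. Let $\langle t\rangle$ be the distance from $t$ to $4\mathbf Z$, so that $\langle\mu_i\rangle=|\mu_i|$.

We first use an argument of Berinde et al. [2]. Order the support of $\mu$ by decreasing $|\mu_i|$. Give an edge $ij$ the weight $|\mu_i|$, and call it *late* if $j$ has a neighbour earlier than $i$. By Proposition 2.1(iii), the first $t$ vertices of the support meet at most $32t$ late edges. Summation by parts bounds the total weight of late edges by $32\|\mu\|_1$. For each $j$, the number $\langle(A^\top\mu)_j\rangle$ is at least the weight of the first edge at $j$ minus the weights of the late edges at $j$. Therefore

$$\sum_j\langle(A^\top\mu)_j\rangle\ge(128-2\cdot32)\|\mu\|_1=64\|\mu\|_1.$$

Let $\lambda=A^\top\mu-T^\top\nu$ be a shortest representative of $A^\top\mu$. The vector $T^\top\nu$ is $4\nu$ minus a permutation of $\nu$. Consequently

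$$64\|\mu\|_1\le\|\lambda\|_1+\|\nu\|_1,\qquad 3\|\nu\|_1\le\|T^\top\nu\|_1\le128\|\mu\|_1+\|\lambda\|_1.$$

Eliminating $\|\nu\|_1$ gives $\|\lambda\|_1\ge16\|\mu\|_1$. ∎

## 3. Sums of squares

Grigoriev [10] and Schoenebeck [25] constructed functionals that imitate a distribution on the solutions of an inconsistent parity system. Hopkins and Lin [12] applied this method to complexes arising from quantum codes. We use it on $\Omega_J$. Since the exponent of this group grows with $\ell$, we must also pass to an alphabet of fixed size.

Let $Q=256$ and $\Sigma=\{0,\dots,Q-1\}$. For $z\in\Sigma^J$, let $u(z)$ and $v(z)$ be obtained by rounding the entries of $Tz/Q$ and $Az/Q-\beta$, respectively, to the nearest integer, with ties rounded down. Let $h_i(z)$ be 1 if $(u(z),v(z))$ violates equation $i$ of (2), and 0 otherwise. Put $h=\sum_i h_i$. Every term of equation $i$ depends only on the coordinates of $z$ in

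$$W_i=\Gamma(i)\cup\Gamma(\sigma i).$$

For $\alpha\in\Sigma^J$, let $\deg\alpha$ be the number of nonzero entries. The monomial $\phi_\alpha(z)$ is 1 if $z$ agrees with $\alpha$ in all those entries, and 0 otherwise.

**Theorem 3.1.** *There are constants $\eta,\kappa>0$ such that, for every large $\ell$, some linear functional $L$ on the real functions on $\Sigma^J$ satisfies*

(i) *$L(1)=1$, and $|L(f)|\le4^n\max|f|$ for all $f$;*

(ii) *$L(h)\le2^{-\kappa n}$;*

(iii) *$L(\|w\|^2)\ge-2^{-\kappa n}$ whenever $w=\sum_{\deg\alpha\le\eta n}w_\alpha\phi_\alpha$ has coefficients in a Euclidean space with $\|w_\alpha\|\le2^{\deg\alpha}\sqrt m$.*

**Proof.** Put $D=\delta n/4$. Since $n\ge\ell\log\ell$, we may assume $2\ell\le D$. Define a linear functional $\mathcal E$ on the functions on $\Omega_J$ by

$$\mathcal E\chi_\lambda=\begin{cases}\chi_\mu(\beta)&\text{if }\lambda=A^\top\mu\text{ for some }\mu\text{ with }|\mu|\le2D,\\0&\text{otherwise.}\end{cases}$$

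Proposition 2.3, applied to the difference of two candidates, shows that $\mu$ is unique. The functional is real on real functions, and $\mathcal E1=1$.

Call $\lambda$ *short* if $|\lambda|\le D$. For short $\lambda,\lambda'$, write $\lambda\sim\lambda'$ if $\lambda-\lambda'=A^\top\mu$ with $|\mu|\le2D$. By Proposition 2.3, a solution $\mu$ of this equation with $|\mu|\le4D$ automatically has $|\mu|\le2D$. Hence $\sim$ is an equivalence relation. Choose $\lambda_0$ in each class, and write $\lambda-\lambda_0=A^\top\mu(\lambda)$ with $|\mu(\lambda)|\le2D$. The same observation gives $\mathcal E\chi_{\lambda-\lambda'}=\chi_{\mu(\lambda)-\mu(\lambda')}(\beta)$ within a class. Thus, if $F=\sum\hat F(\lambda)\chi_\lambda$ involves only short characters,

$$\mathcal E|F|^2=\sum_{\text{classes }C}\Big|\sum_{\lambda\in C}\hat F(\lambda)\chi_{\mu(\lambda)}(\beta)\Big|^2\ge0.\tag{3}$$

For general $F$ put $\|F\|_*=\sum_\lambda|\hat F(\lambda)|\rho^{|\lambda|}$, where $\rho=2^{1/3}$. This norm is submultiplicative. The coefficients of the characters that are not short have total absolute value at most $\rho^{-D}\|F\|_*$. Let $F$ be real, let $F_1$ be its short part, and write $F^2=F_1^2+(F-F_1)(F+F_1)$. From (3) and $|\mathcal E\chi_\lambda|\le1$ we obtain

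$$\mathcal EF^2\ge-2\rho^{-D}\|F\|_*^2.\tag{4}$$

We next define a random rounding from $\Omega_J$ to $\Sigma^J$. For $a\in\Sigma$ define $\omega_a$ on $\mathbf R/\mathbf Z$ by $\omega_a(a/Q+t)=\cos(\pi Qt/2)$ for $|t|\le1/Q$, and $\omega_a=0$ elsewhere. The functions $p_a=\omega_a^2$ sum to 1. Given $\theta\in\Omega_J$, choose the $z_j$ independently, with $z_j=a$ having probability $p_a(\theta_j)$. Let $Rf(\theta)$ be the expectation of $f(z)$, and set

$$L(f)=\mathcal E(Rf).$$

Every Fourier coefficient of $Rf$ is at most $\max|f|$ in absolute value, and $|\Omega_J|\le4^n$. This proves (i).

For the other two parts we need the following fact.

(∗) *If $\psi$ is a fixed polynomial in the $\omega_a$, then the $*$-norm of $\theta\mapsto\psi(\theta_j)$ is bounded independently of $j$ and $\ell$.*

Indeed, $\psi$ is continuous and piecewise smooth, so its $r$th Fourier coefficient on the circle is $O(r^{-2})$. Writing $|r|$ in base 4 gives $|re_j|\le3(1+\log_4|r|)$ for $r\ne0$. Thus $\rho^{|re_j|}\le2|r|^{1/2}$, and (∗) follows from the convergence of $\sum r^{-3/2}$.

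To prove (ii), fix $i\in I$ with orbit $O$. Let $\mathbf 1_O$ be the indicator of the set of $\theta\in\Omega_J$ for which $A\theta-\beta$ is integral on $O$. Suppose $\theta$ is in this set and $z$ has positive probability. Choose the real representative of $\theta$ with $|\theta_j-z_j/Q|<1/Q$ for all $j$. Since $Q=2\cdot128$, rounding gives $u(z)=T\theta$, and $v(z)=A\theta-\beta$ on $O$. So equation $i$ holds, and we have shown that $(Rh_i)\mathbf 1_O=0$.

The function $\mathbf 1_O$ is the average of $\chi_{-\mu}(\beta)\chi_{A^\top\mu}$ over the subgroup of $\Lambda_I$ generated by the unit vectors of $O$. Every $\mu$ in this subgroup has $|\mu|\le2\ell\le D$. For such $\mu$ and short $\lambda$ we claim that

$$\mathcal E\chi_{\lambda+A^\top\mu}=\chi_\mu(\beta)\,\mathcal E\chi_\lambda.$$

If either side is nonzero, then $\lambda=A^\top\mu'$ with $|\mu'|\le3D$. Proposition 2.3 improves this to $|\mu'|\le D$, and then both sides equal $\chi_{\mu+\mu'}(\beta)$. This proves the claim.

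It follows that $\mathcal E(\chi_\lambda\mathbf 1_O)=\mathcal E\chi_\lambda$ for short $\lambda$, while $|\mathcal E(\chi_\lambda\mathbf 1_O)|\le1$ for all $\lambda$. Hence

$$|L(h_i)|=\big|\mathcal E\big((Rh_i)(1-\mathbf 1_O)\big)\big|\le2\rho^{-D}\|Rh_i\|_*.$$

The last norm is bounded by (∗), because $h_i$ depends on at most 256 coordinates. Thus $L(h)=O(m\rho^{-D})$.

To prove (iii), define functions from the circle to $\mathbf R^{1+Q}$ by $g_0=(1,0,\dots,0)$ and

$$g_a=\Big(p_a,\ \big(\omega_{a'}\,(\mathbf 1[a=a']-p_a)\big)_{a'\in\Sigma}\Big)\qquad(a\ne0).$$

For nonzero $a,a'$ we have $g_0\cdot g_a=p_a$ and $g_a\cdot g_{a'}=\mathbf 1[a=a']p_a$. Put $g_\alpha(\theta)=\bigotimes_jg_{\alpha_j}(\theta_j)$. Then $R(\phi_\alpha\phi_{\alpha'})=g_\alpha\cdot g_{\alpha'}$, so

$$R(\|w\|^2)=\Big\|\sum_\alpha w_\alpha\otimes g_\alpha\Big\|^2=\sum_tF_t^2,$$

where the $F_t$ are the coordinate functions of the vector in the middle.

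By (∗), some constant $C\ge1$ bounds the Euclidean length of the vector of $*$-norms of the coordinates of each $g_a(\theta_j)$. For $g_0$ this length is 1. Submultiplicativity and the triangle inequality give

$$\Big(\sum_t\|F_t\|_*^2\Big)^{1/2}\le\sum_{\deg\alpha\le\eta n}\|w_\alpha\|C^{\deg\alpha}\le\sqrt m\,(2eCQ/\eta)^{\eta n}.$$

Choose $\eta\in(0,1)$ with $(2eCQ/\eta)^{2\eta}\le\rho^{\delta/8}$. Then (4) yields $L(\|w\|^2)\ge-2m\rho^{-\delta n/8}$. Since $m\le C_0n$, both (ii) and (iii) hold for a sufficiently small $\kappa$. ∎

## 4. Set partitioning relaxations

Lee, Raghavendra and Steurer [14] introduced the method of approximating a small semidefinite factorization by squares of low degree. Much stronger forms of it appear in [13, 16, 19]. We claim no priority for the idea, common to that work, of smoothing the matrix factors. We need a version with exponentially small error and a constant number of choices per coordinate, and we prove it in full.

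For a positive integer $s$, let $X$ be the set of functions from $\{1,\dots,s\}$ to $\Sigma$. For $x\in X^J$ and $y\in\{1,\dots,s\}^J$, write $x(y)=(x_j(y_j))_{j\in J}\in\Sigma^J$.

**Proposition 4.1.** *For each $\eta>0$ there is an $s$, independent of $n$, with the following property. Suppose $f:\Sigma^J\to[0,2^n]$ satisfies $f(x(y))=\operatorname{tr}(Y_xZ_y)$ for all $x,y$, where $Y_x$ and $Z_y$ are positive semidefinite matrices of order $r\le2^n$. Then there is a vector-valued $w=\sum_{\deg\alpha\le\eta n}w_\alpha\phi_\alpha$ with*

$$\|w_\alpha\|\le2^{\deg\alpha}\sqrt{\max f},\qquad\max_z\big|f(z)-\|w(z)\|^2\big|\le8^{-n}.$$

**Proof.** Put $\tau=2^{10/\eta}$ and take $s\ge2Q^2\tau^4$. Number $J$ as $1,\dots,n$. All matrix norms below are Frobenius norms.

We first rescale the factors, in the spirit of [3]. If all $Y_x$ vanish, take $w=0$. Otherwise restrict to the range of $\sum_xY_x$ and choose a convex combination of the $Y_x$ of maximum determinant. After a congruence of the $Y_x$, and the inverse congruence of the $Z_y$, this combination is the identity. Differentiating the determinant towards $Y_x$ gives $\operatorname{tr}Y_x\le r$. Also $\operatorname{tr}Z_y$ is a convex combination of values of $f$. Thus

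$$\|Y_x\|\le2^n,\qquad\operatorname{tr}Z_y\le2^n.$$

We also use a standard inequality of Powers–Størmer type [20]. For positive semidefinite $S,S'$,

$$\|(S-S')^2\|\le\|S^2-S'^2\|.\tag{5}$$

To see this, let $v$ be a unit eigenvector of $S-S'$ with eigenvalue $t$. Then $|v^\top(S^2-S'^2)v|=|t|\,v^\top(S+S')v\ge t^2$. Squaring and summing over an orthonormal eigenbasis gives (5).

Define vectors in $\mathbf R^\Sigma$ by $\varphi(0)=e_0$ and $\varphi(a)=e_0+\tau^{-1}e_a$ for $a\ne0$. Put $\Phi_j(z)=\varphi(z_j)\otimes\dots\otimes\varphi(z_1)\otimes\mathrm{Id}_r$. We construct positive semidefinite matrices $K_j$, depending on $y_1,\dots,y_j,x_{j+1},\dots,x_n$, with two properties.

(a) For every $z$, the matrix $\Phi_j(z)^\top K_j\Phi_j(z)$ is the mean of $Y_x$ over those $x_1,\dots,x_j$ with $x_t(y_t)=z_t$ for all $t\le j$.

(b) The root mean square of $\|K_j\|$ over all its arguments is at most $32^j2^n$.

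Start with $K_0=Y_x$. Given $K_{j-1}$, fix all its arguments except $x_j$. For a given $y_j$, let $K^a$ be the mean of $K_{j-1}$ subject to $x_j(y_j)=a$, and let $S_a=(K^a)^{1/2}$. Set

$$B=\big[\,S_0,\ \tau(S_1-S_0),\ \dots,\ \tau(S_{Q-1}-S_0)\,\big],\qquad K_j=B^\top B.$$

Since $B(\varphi(a)\otimes\mathrm{Id})=S_a$, property (a) is preserved. By (5),

$$\|K_j\|=\|BB^\top\|\le\|K^0\|+\tau^2\sum_{a\ne0}\|K^a-K^0\|.$$

Let $\nu$ be the root mean square of $\|K_{j-1}\|$ over $x_j$. Then $\|K^0\|\le\sqrt Q\,\nu$. Moreover, $K^a-K^0$ is the mean of the product of $K_{j-1}$ with

$$Q\big(\mathbf 1[x_j(y_j)=a]-\mathbf 1[x_j(y_j)=0]\big).$$

As $y_j$ varies, these $s$ functions of $x_j$ are orthogonal and have mean square $2Q$. By Bessel's inequality, the root mean square of $\|K^a-K^0\|$ over $y_j$ is at most $\sqrt{2Q/s}\,\nu$. That of $\|K_j\|$ is therefore at most $(\sqrt Q+\tau^2Q\sqrt{2Q/s})\nu\le32\nu$. This proves (b).

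Choose $y$ with $\|K_n\|\le64^n$, and put $\tilde w(z)=K_n^{1/2}\Phi_n(z)Z_y^{1/2}$. By (a), $\|\tilde w(z)\|^2=f(z)$. Block $\alpha$ of $\Phi_n(z)$ is $\tau^{-\deg\alpha}\phi_\alpha(z)\mathrm{Id}_r$, so

$$\tilde w=\sum_\alpha w_\alpha\phi_\alpha\qquad\text{with}\qquad\|w_\alpha\|\le\tau^{-\deg\alpha}\,8^n\,2^{n/2}.$$

By inclusion and exclusion, $w_\alpha$ is also a signed sum of $2^{\deg\alpha}$ values of $\tilde w$. This gives the coefficient bound in the statement.

Let $w$ consist of the terms with $\deg\alpha\le\eta n$. At most $2^n$ monomials are nonzero at any $z$, so $\|\tilde w(z)-w(z)\|\le2^{-11n/2}$. Since $\|\tilde w(z)\|\le2^{n/2}$, the squared norms differ by at most $3\cdot2^{-5n}\le8^{-n}$. ∎

A *partitioning system* is a set of equations, each requiring a sum of distinct variables to equal 1. A *relaxation* of it is a compact convex set of nonnegative solutions that contains all the binary solutions.

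**Theorem 4.2.** *There are constants $c,\Delta>0$ such that, for every large $N$, there is a partitioning system in at most $N$ variables all of whose relaxations satisfy (1). Each equation has two or three variables, and each variable occurs in at most $\Delta$ equations.*

**Proof.** Take $\eta$ from Theorem 3.1 and $s$ from Proposition 4.1. For $i\in I$, let $\mathcal A_i$ be the algebra of subsets of $X^J$ that depend only on the coordinates in $W_i$. Introduce one variable $p(B)$ for each set $B\in\bigcup_i\mathcal A_i$ other than $\emptyset$ and $X^J$. For every partition of $X^J$ into two or three nonempty members of one $\mathcal A_i$, require the corresponding variables to sum to 1.

The algebras have bounded cardinality. A nontrivial set depends on some coordinate, and so belongs to at most $2C_0$ of them. Hence there are $O(\ell\log\ell)$ variables, each in boundedly many equations. Choose $\ell=\Theta(N/\log N)$ so that there are at most $N$ variables. Then $n=\Theta(N)$. It suffices to rule out a relaxation $P$ of size less than $2^n$ whose extreme points all have denominator less than $M$.

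Put $p(\emptyset)=0$ and $p(X^J)=1$. A nonnegative solution $p$ is then a probability measure on each $\mathcal A_i$. Each $x\in X^J$ gives a binary solution $p^x(B)=\mathbf 1[x\in B]$. For each $y$ define

$$\psi_y(p)=\sum_{i\in I}p\big(\{x:h_i(x(y))=1\}\big).$$

This is an affine function with integer coefficients. It is nonnegative on $P$, and $\psi_y(p^x)=h(x(y))$.

Let $p$ be an extreme point of $P$, with denominator $q<M$, and suppose $\psi_y(p)=0$. Let $\bar u_j$ and $\bar v_i$ be the expectations of $u_j(x(y))$ and $v_i(x(y))$ under $p$, with $\bar u_j=0$ if $j$ is isolated. These do not depend on the algebra in which they are computed, since each set has a single variable. They are multiples of $1/q$. Equation $i$ of (2) holds with probability 1 in $\mathcal A_i$, so $(\bar u,\bar v)$ solves (2). This contradicts Proposition 2.2. Hence $\psi_y(p)\ge1/q$, and by convexity

$$\psi_y\ge1/M\quad\text{on }P.$$

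We now apply the usual factorization argument [9]. Replace the semidefinite cone in a smallest description of $P$ by its smallest face containing the affine section. This face is again a semidefinite cone, and the section meets its interior. By semidefinite duality, $\psi_y-1/M$ agrees on the section with a function $Y\mapsto\operatorname{tr}(YZ)+t$, where $Z$ is positive semidefinite and $t\ge0$. Choose a preimage of each $p^x$, and use one more diagonal entry for $t$. We obtain positive semidefinite matrices of order at most $2^n$ with

$$h(x(y))-1/M=\operatorname{tr}(Y_xZ_y).$$

Every $z$ has the form $x(y)$, so $f=h-1/M$ takes values in $[0,m]\subseteq[0,2^n]$. Take $w$ from Proposition 4.1. Theorem 3.1 gives

$$2^{-\kappa n}-1/M\ \ge\ L(f)\ \ge\ L(\|w\|^2)-4^n8^{-n}\ \ge\ -2^{-\kappa n}-2^{-n}.$$

This is false for large $\ell$, because $M<4^\ell$ and $n\ge\ell\log\ell$. ∎

## 5. Facets of $\mathcal B_G$

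A partitioning equation in three variables is a triangle constraint held at equality. We show that any facet with at least three nonzero coefficients can play the same part. The tool is the coordinatewise majority of three binary vectors, familiar from Schaefer's characterization of the relations definable by clauses of length two [24].

**Proposition 5.1.** *Let $ax\le a_0$ be a facet of $\mathcal B_H$ with at least three nonzero coefficients. Then there are three packing vectors on the facet whose majority $\bar r$ has $a\bar r\ne a_0$.*

**Proof.** The majority of three packing vectors is a packing vector. Suppose, then, that the set $\mathcal R$ of packing vectors on the facet is closed under majority. Every linear equation valid on $\mathcal R$ is a multiple of $ax=a_0$. So no coordinate is constant on $\mathcal R$, and no two coordinates are always equal or always complementary.

Fix a vertex $g$ with $a_g\ne0$. Among pairs $r,r'\in\mathcal R$ that differ at $g$, choose one at least Hamming distance. Since $ar=ar'$, they also differ at another vertex $g'$. On $\{g,g'\}$ they show complementary patterns, so some $r''\in\mathcal R$ shows a third pattern.

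The majority of $r,r',r''$ agrees with $r$ and $r'$ wherever these agree. It agrees with $r$ at one of $g,g'$ and with $r'$ at the other. It is therefore strictly closer to each of $r,r'$ than they are to one another, and it differs from one of them at $g$. This contradicts the choice of the pair. ∎

**Theorem 5.2.** *Let $ax\le a_0$ be a facet of $\mathcal B_H$ with at least three nonzero coefficients. There are constants $c,\Delta>0$, depending only on $H$ and the facet, such that for every large $N$ some graph $G$ with $N$ vertices and maximum degree at most $\Delta$ has the following property. If $P$ is a compact convex set with $\mathcal B_G\subseteq P\subseteq\mathcal L_G$, and $P$ satisfies $ax\le a_0$ on every induced copy of $H$, then $P$ has size at least $2^{cN}$ or an extreme point of denominator at least $2^{cN/\log N}$.*

**Proof.** Let $r^1,r^2,r^3$ and their majority $\bar r$ be given by Proposition 5.1. Take the system of Theorem 4.2, with $N$ replaced by a sufficiently small constant multiple of $N$.

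For each variable $p$ introduce two adjacent vertices $p,p'$. For each equation $p_1+p_2=1$ add the edge $p_1p_2$. For each equation $p_1+p_2+p_3=1$ add a new copy of $H$, and treat each vertex $g$ of the copy as follows.

- If $r^t_g=1$ for exactly one $t$, join $g$ to $p_t'$.
- If $r^t_g=0$ for exactly one $t$, join $g$ to $p_t$.
- If $r^1_g=r^2_g=r^3_g$, add no edge and call $g$ *fixed*.

Add isolated vertices to reach exactly $N$. The degrees are bounded, and the new copies of $H$ are induced.

Let $F$ be the set of points of $P$ at which the constraints of all edges not contained in a new copy are tight, every fixed vertex has $x_g=\bar r_g$, and $ax=a_0$ on every new copy. Each of these equations comes from an inequality valid on $P$, so $F$ is a face. On a new copy, the first two conditions give

$$x=\bar r+\sum_{t=1}^3x_{p_t}(r^t-\bar r),\qquad\text{and hence}\qquad ax=a\bar r+(a_0-a\bar r)\sum_{t=1}^3x_{p_t}.\tag{6}$$

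Since $a\bar r\ne a_0$, the third condition says that $x_{p_1}+x_{p_2}+x_{p_3}=1$. Thus the projection $P^*$ of $F$ onto the coordinates $x_p$ consists of nonnegative solutions of the system. Conversely, a binary solution extends by (6) to a packing vector in $F$, which equals one of $r^1,r^2,r^3$ on each new copy. So $P^*$ is a relaxation of the system.

Affine sections and projections do not increase size. Each extreme point of $P^*$ is the projection of an extreme point of $F$. The latter is extreme in $P$ and has at least as large a denominator. The result follows from Theorem 4.2. ∎

**Example 5.3.** Let $H$ be the cycle $1,2,3,4,5$, with the facet $x_1+\dots+x_5\le2$. The packings $\{1,3\}$, $\{2,4\}$, $\{3,5\}$ have majority $\{3\}$. In (6) the cycle receives the values $(p_1,\ p_2,\ 1-p_2,\ p_2,\ p_3)$, and the hole constraint becomes $p_1+p_2+p_3\le1$.

Cliques, odd holes and odd anti-holes all produce facets [15, Corollaries 3.5–3.7]. We therefore have

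**Corollary 5.4.** *Fix a clique with at least three vertices, an odd hole or an odd anti-hole $H$. Suppose every graph $G$ is assigned a relaxation of size $2^{o(|V|)}$ that satisfies the corresponding constraint on each induced copy of $H$. Then, for every large $N$, the relaxation of some $N$-vertex graph of bounded degree has an extreme point of denominator $2^{\Omega(N/\log N)}$.*

The hypothesis on the coefficients in Theorem 5.2 is necessary. The remaining facets are bounds and edge constraints, and $\mathcal L_G$ satisfies these.

The size bound is best possible up to the value of $c$, since $\mathcal B_G$ is integral and has size at most $2^N$. The denominator bound is best possible up to a factor $O(\log N)$ in the exponent. To see this, scale $a$ and $a_0$ to be integral, and add to $\mathcal L_G$ only the constraints for the induced copies of $H$. The resulting relaxation has polynomial size. Its rows have bounded Euclidean length, so Cramer's rule and Hadamard's inequality bound its denominators by $2^{O(N)}$.

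Whether the factor $\log N$ can be removed remains open. It enters our proof through the ratio $n/\ell$ in Proposition 2.1.

## 6. Independence systems

An independence system $S$ is a nonempty family of subsets of a finite set that is closed under taking subsets. Its *circuits* are the minimal sets outside the family. Following [15], we call $S$ *$k$-regular* if all its circuits have $k$ elements. Let $\mathcal B_S$ be the convex hull of the incidence vectors of its members. Let $\mathcal L_S$ be the part of the unit cube satisfying $\sum_{j\in C}x_j\le k-1$ for every circuit $C$.

For $k=2$ these are $\mathcal B_G$ and $\mathcal L_G$. For every larger $k$, the circuit constraints already force (1).

**Theorem 6.1.** *For each $k\ge3$ there is a constant $c>0$ such that, for every large $N$, some $k$-regular independence system $S$ on $N$ elements has the following property. Every compact convex set $P$ with $\mathcal B_S\subseteq P\subseteq\mathcal L_S$ has size at least $2^{cN}$ or an extreme point of denominator at least $2^{cN/\log N}$.*

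**Proof.** Take the system of Theorem 4.2, again with $N$ replaced by a small constant multiple of $N$. Introduce elements $p,p'$ for each variable. Form the set $\{p,p'\}$ for each variable, the set $\{p_1,p_2\}$ for each equation in two variables, and the set $\{p_1',p_2',p_3'\}$ for each equation in three. Enlarge each set to cardinality $k$ with new elements of its own, and take the enlarged sets as the circuits. Add elements lying in no circuit to reach exactly $N$.

Let $F$ be the face of $P$ on which all circuit constraints are tight and all the enlarging elements have value 1. On $F$ the three kinds of circuit give

$$x_p+x_{p'}=1,\qquad x_{p_1}+x_{p_2}=1,\qquad x_{p_1'}+x_{p_2'}+x_{p_3'}=2.$$

Hence the coordinates $x_p$ solve the partitioning system. Conversely, every binary solution extends to a binary point of $F$, since the extension has exactly $k-1$ ones in each circuit. The projection of $F$ is therefore a relaxation of the system, and we conclude as in Theorem 5.2. ∎

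## References

[1] N. Alon and Y. Roichman, "Random Cayley graphs and expanders", *Random Structures & Algorithms* 5 (1994) 271–284.

[2] R. Berinde, A.C. Gilbert, P. Indyk, H. Karloff and M.J. Strauss, "Combining geometry and combinatorics: A unified approach to sparse signal recovery", in: *Proceedings of the 46th Allerton Conference* (2008).

[3] J. Briët, D. Dadush and S. Pokutta, "On the existence of 0/1 polytopes with high semidefinite extension complexity", *Mathematical Programming* 153 (2015) 179–199.

[4] I. Cohen, R. Roth and A. Ta-Shma, "HDX condensers", in: *Proceedings of FOCS* (2023).

[5] G. Cornuéjols and W.R. Pulleyblank, "A matching problem with side conditions", *Discrete Mathematics* 29 (1980) 135–159.

[6] S. Fiorini, S. Massar, S. Pokutta, H.R. Tiwary and R. de Wolf, "Exponential lower bounds for polytopes in combinatorial optimization", *Journal of the ACM* 62 (2015), Article 17.

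[7] L. Golowich, "New explicit constant-degree lossless expanders", in: *Proceedings of SODA* (2024).

[8] M. Göös, R. Jain and T. Watson, "Extension complexity of independent set polytopes", *SIAM Journal on Computing* 47 (2018) 241–269.

[9] J. Gouveia, P.A. Parrilo and R.R. Thomas, "Lifts of convex sets and cone factorizations", *Mathematics of Operations Research* 38 (2013) 248–264.

[10] D. Grigoriev, "Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity", *Theoretical Computer Science* 259 (2001) 613–622.

[11] S. Hoory, N. Linial and A. Wigderson, "Expander graphs and their applications", *Bulletin of the American Mathematical Society* 43 (2006) 439–561.

[12] M. Hopkins and T.-C. Lin, "Explicit lower bounds against $\Omega(n)$-rounds of sum-of-squares", in: *Proceedings of FOCS* (2022).

[13] P.K. Kothari and A.D. Lin, "Exponential lower bounds on semidefinite programming relaxations for CSPs", arXiv:2612.02300 (2026).

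[14] J.R. Lee, P. Raghavendra and D. Steurer, "Lower bounds on the size of semidefinite programming relaxations", in: *Proceedings of STOC* (2015).

[15] G.L. Nemhauser and L.E. Trotter, Jr., "Properties of vertex packing and independence system polyhedra", *Mathematical Programming* 6 (1974) 48–61.

[16] OpenAI, preprint on the positive semidefinite rank of shifted slack matrices of perfect matching (2026); described in [19, Section 1.5].

[17] M.W. Padberg, "On the facial structure of set packing polyhedra", *Mathematical Programming* 5 (1973) 199–215.

[18] P. Panteleev and G. Kalachev, "Quantum LDPC codes with almost linear minimum distance", *IEEE Transactions on Information Theory* 68 (2022) 213–229.

[19] N. Pelleriti and S. Pokutta, "Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence", arXiv:2612.35578 (2026).

[20] R.T. Powers and E. Størmer, "Free states of the canonical anticommutation relations", *Communications in Mathematical Physics* 16 (1970) 1–33.

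[21] D. Průša and T. Werner, "Universality of the local marginal polytope", *IEEE Transactions on Pattern Analysis and Machine Intelligence* 37 (2015) 898–904.

[22] O. Reingold, S. Vadhan and A. Wigderson, "Entropy waves, the zig-zag graph product, and new constant-degree expanders", *Annals of Mathematics* 155 (2002) 157–187.

[23] E. Rodríguez-Heck, K. Stickler, M. Walter and S. Weltge, "Persistency of linear programming relaxations for the stable set problem", arXiv:1911.01478 (2019).

[24] T.J. Schaefer, "The complexity of satisfiability problems", in: *Proceedings of STOC* (1978).

[25] G. Schoenebeck, "Linear level Lasserre lower bounds for certain $k$-CSPs", in: *Proceedings of FOCS* (2008).
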